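# THE SHARP CONVERGENCE EXPONENT FOR THE REGULARIZED PREDUAL OF TOTAL VARIATION PROBLEMS ON A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Kunisch approximate the box constrained predual of total variation regularization by an $H^1_0$ smoothing of weight $1/c$ and a penalty of weight $c$, and they prove convergence without a rate. It is shown that on a square the optimal exponent is $1/6$. For every datum in $L^2$ and every operator admitted by their theory the error is $O(c^{-1/6}\log c)$, without any source condition, and no fixed rate $o(c^{-1/6})$ holds for all data. For denoising on a Lipschitz domain, with the auxiliary term on divergence-free fields omitted, the worst error over a sufficiently large ball of $L^\infty$ has exact order $c^{-1/6}$. This lower bound persists when the constraints are imposed exactly. It is caused by the shape of the box: with a disc in its place, the error for bounded images on a square is $O(c^{-1/4}\sqrt{\log c})$.

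**Key words.** total variation, predual, box constraints, Moreau–Yosida regularization, convergence rates, lower bounds

**AMS subject classifications.** 49M29, 65K10, 94A08

## 1. Introduction and notation.

Consider the restoration problem

$$\min\ \frac12\|Ku-f\|^2+\frac\alpha2\|u\|^2+\beta\int_\Omega|Du|\quad\text{over } u\in BV(\Omega). \tag{1.1}$$

Here $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The data are $f\in L^2(\Omega)$, $\beta>0$, $\alpha\ge0$, and $K\in\mathcal L(L^2(\Omega))$, with $B=\alpha I+K^*K$ boundedly invertible. The total variation is formed with the $\ell^1$-norm of the gradient. Hintermüller and Kunisch [10] identified (1.1) as the Fenchel dual of the case $\gamma=0$ of

$$\begin{cases}\min\ J(p)=\frac12|\operatorname{div}p+K^*f|_B^2+\frac\gamma2\|Pp\|^2\quad\text{over }p\in H_0(\operatorname{div}),\\ \text{s.t. } -\beta\le p_1,p_2\le\beta .\end{cases} \tag{1.2}$$

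In (1.2), $|v|_B^2=(v,B^{-1}v)$, and $P$ is the $L^2$-projection onto the divergence-free fields with zero normal trace. A weight $\gamma>0$ makes the solution $p^*$ unique. To obtain a Newton method that converges superlinearly in function space, they pass to

$$\min\ J_{\bar c,c}(p)=J(p)+\frac1{2\bar c}\|\nabla p\|^2+\frac c2\|d(p)\|^2\quad\text{over }p\in H_0^1(\Omega)^2, \tag{1.3}$$

where $d(p)=p-\Pi p$ and $\Pi$ is the pointwise projection onto the box. Their standard choice is $\bar c=c$. For $\gamma>0$, the solutions of (1.3) converge to $p^*$ in $H_0(\operatorname{div})$ as $c\to\infty$, and the multipliers converge weakly in $H^{-1}$ [10, Theorem 3.1].

However fast Newton's method solves (1.3), its accuracy is limited by the distance between (1.3) and (1.2). Standard estimates for this distance require $p^*\in H^1_0$ and a multiplier in $L^2$. Neither is available, so one might expect arbitrarily slow convergence. We show that there is a universal algebraic rate on a square, and we find its exponent.

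- On the unit square, for all data as above and all $\gamma\ge0$, the error for $\bar c=c$ is $O(c^{-1/6}\log c)$. The multipliers converge strongly at the same rate (Theorem 3.1).
- The exponent cannot be raised for any $\gamma\geq 0$, already for $K=I$ and $\alpha=0$. The penalty alone prevents this (Theorem 4.1).
- For $K=I$ and $\alpha=\gamma=0$ the smoothing alone prevents it too, even for uniformly bounded images (Theorem 4.2). Over a large ball of $L^\infty$ the worst error then has exact order $c^{-1/6}$, on every Lipschitz domain (Corollary 5.2).
- For these denoising problems on the square, Euclidean constraints give the exponent $1/4$ up to a logarithm (Proposition 5.3).

We turn to earlier work. Regularizations like (1.3) are used, for example, in [5, 12], and the density results behind their convergence are treated in [11]. We know of no previous rate for (1.3). Error estimates for discretizations of total variation problems assume smoothness of the datum or regularity of a dual solution; see [1, 14]. Our approximation result, Proposition 3.2, is related to the theorem of Bourgain and Brezis [2] that $\operatorname{div}q=g$ has a bounded solution in $H_0^1$ for $g\in L^2$ of mean zero. That theorem does not keep the supremum norm close to its least possible value, which is what (1.3) requires. We use instead the Sobolev estimate for stress fields of quasilinear equations due to Cianchi and Maz'ya [4], in the form given by Guarnotta and Mosconi [9]. The boundedness argument in Lemma 2.1 adapts one of Bredies, Iglesias, and Mercier [3].

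Section 2 estimates the effect of the penalty. Section 3 treats the smoothing and proves the rate. The lower bounds are in section 4, and section 5 concerns bounded images.

Dividing $f$ and $p$ by $\beta$, we assume $\beta=1$. Let $Q=[-1,1]^2$ and let $S$ be the feasible set of (1.2). Let $p^*$ be a solution of (1.2) and $\hat p$ the solution of (1.3), where $\bar c,c\ge2$. Set

$$u^*=B^{-1}(\operatorname{div}p^*+K^*f),\qquad \hat u=B^{-1}(\operatorname{div}\hat p+K^*f).$$

For $\gamma=0$ the function $u^*$ solves (1.1) [10, 11]. The multipliers are $\lambda^*=-J'(p^*)$ and $\hat\lambda=c\,d(\hat p)$. If $\bar c=c$, we write $p_c,u_c,\lambda_c$. With

$$J'(p^*)z=(u^*,\operatorname{div}z)+\gamma(Pp^*,z),\qquad N(z)^2=|\operatorname{div}z|_B^2+\gamma\|Pz\|^2,$$

we have

$$J(p)=J(p^*)+J'(p^*)(p-p^*)+\tfrac12N(p-p^*)^2, \tag{1.4}$$

and $p^*\in S$ is optimal if and only if

$$J'(p^*)(p-p^*)\ge0\quad\text{for all }p\in S. \tag{1.5}$$

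Note that $\|\hat u-u^*\|\le CN(\hat p-p^*)$, and that $N$ is an equivalent norm on $H_0(\operatorname{div})$ if $\gamma>0$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $\bar c$ or $c$.

Two known results will be needed.

**(F1)** On a square $R$, the John–Nirenberg inequality [13, Chapter IV] states that

$$|\{|w-w_R|>s\}|\le C|R|\exp\big(-\kappa s/[w]_{BMO(R)}\big),$$

where $w_R$ is the mean of $w$. By Poincaré's inequality, $[w]_{BMO(R)}\le C\|\nabla w\|_{L^2(R)}$.

**(F2)** Let $O$ be a bounded domain, star-shaped with respect to a disc, and let $1<s<\infty$. For $g\in L^s(O)$ of mean zero, Bogovskiĭ's operator $T$ satisfies $Tg\in W_0^{1,s}(O)^2$, $\operatorname{div}Tg=g$, and $\|\nabla Tg\|_{L^s}\le C\|g\|_{L^s}$. The constant depends only on $s$ and on the ratio of the diameter of $O$ to the radius of the disc [8, Lemma III.3.1]. Moreover, $T$ is a pseudodifferential operator with symbol locally in $S^{-1}_{1,0}$ [6, Theorem 3.2]. Hence $T\operatorname{div}$, acting on fields extended by zero, is bounded on $L^2(O)$ and from $L^\infty(O)$ to $BMO(O)$ [13, Chapters IV and VI].

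## 2. The effect of the penalty.

In sections 2 and 3, $\Omega=(0,1)^2$. Functions are extended evenly to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$. Fields are extended so that $p_i$ is odd in the $i$th variable and even in the other, and we call such fields symmetric. Then $H_0(\operatorname{div})$ consists of the symmetric $L^2$ fields with divergence in $L^2(\mathbb T)$.

Let $M_t$, $0<t\le1$, be convolution at scale $t$ with $\rho*\rho$, where $\rho\geq 0$ is a radial mollifier supported in the unit disc. This operator is selfadjoint, satisfies $0\le M_t\le I$, and commutes with $\nabla$, $\operatorname{div}$, and $P$. It maps every field with values in $Q$ into $S$.

**Lemma 2.1.** *We have $\|u^*-M_tu^*\|\le Ct^{1/2}$ and $\|\nabla M_tu^*\|\le Ct^{-1/2}$.*

*Proof.* Write $p^*=Pp^*+\nabla\varphi$ with $\varphi\in H^1(\Omega)$, and put $v=u^*+\gamma\varphi$ and $g=\operatorname{div}p^*$. Then $J'(p^*)z=(v,\operatorname{div}z)+\gamma(p^*,z)$. Hence

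$$J'(p^*)M_tz=-(\mu_t,z),\qquad\text{where }\ \mu_t=\nabla M_tv-\gamma M_tp^*.$$

Using (1.5) for $M_tz$, where $z$ is any field with values in $Q$, we obtain

$$\int_\Omega|\mu_t|_{\ell^1}\le-J'(p^*)p^*=\lim_{s\to0}(\mu_s,p^*).$$

Thus $v\in BV(\mathbb T)$, and the nonnegative function $|\mu_t|_{\ell^1}-\mu_t\cdot p^*$ tends to zero in $L^1$. Integrating it over $\{M_tv>k\}$ gives

$$\int_\Omega|\nabla(M_tv-k)_+|_{\ell^1}\le-\big((M_tv-k)_+,g\big)+4\gamma|\{M_tv>k\}|+o(1).$$

Let $w_k=(v-k)_+$ and $A_k=\{v\ge k\}$. In the limit $t\to0$,

$$\int_\Omega|Dw_k|\le\|g\|_{L^2(A_k)}\|w_k\|+4\gamma|A_k|.$$

For large $k$ we have $|A_k|\le\frac12$, so $\|w_k\|\le C\int_\Omega|Dw_k|$. Since $\|g\|_{L^2(A_k)}\to0$, it follows that $\|w_k\|\le C|A_k|$ for all large $k$. The function $\phi(k)=\int_\Omega w_k$ then satisfies $\phi\le C|A_k|^{3/2}=C(-\phi')^{3/2}$ almost everywhere, so it vanishes at a finite $k$. The same argument applies to $-v$.

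Consequently $v\in BV\cap L^\infty$, and $\|v(\cdot+h)-v\|^2\le C|h|$. Because $\varphi\in H^1$, this estimate also holds for $u^*$. Both assertions follow from it. ∎

**Proposition 2.2.** *For all $p\in H_0(\operatorname{div})$ and $c\ge2$,*

$$J(p)+\frac c2\|d(p)\|^2\ge J(p^*)+\frac18N(p-p^*)^2-Cc^{-1/3}.$$

*Proof.* Abbreviate $N=N(p-p^*)$ and decompose

$$p-p^*=(M_t\Pi p-p^*)+M_td(p)+(I-M_t)p.$$

By (1.5), $J'(p^*)$ is nonnegative on the first summand. By Lemma 2.1, its value on the second is at least $-Ct^{-1/2}\|d(p)\|$. Its value on the third is

$$\big((I-M_t)u^*,\operatorname{div}p\big)+\gamma\big((I-M_t)Pp^*,Pp\big)\ge-Ct^{1/2}(1+N)-\tfrac14N^2.$$

Here we used $((I-M_t)a,b)\ge-\frac14\|a-b\|^2$, which follows from $0\le I-M_t\le I$ by polarization. Now (1.4) and Young's inequality yield

$$J(p)+\frac c2\|d(p)\|^2-J(p^*)\ge\frac18N^2-C\Big(t^{1/2}+\frac1{ct}\Big).$$

Take $t=c^{-2/3}$. ∎

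## 3. The rate of convergence.

**Theorem 3.1.** *Let $\Omega=(0,1)^2$, let $K,\alpha,f$ be as in section 1, and let $\gamma\ge0$. There is a constant $C$, depending on these data, such that for all $\bar c,c\ge2$*

$$N(\hat p-p^*)+\|\hat\lambda-\lambda^*\|_{H^{-1}}\le C\big(c^{-1/6}+\bar c^{-1/6}\log(\bar cc)\big).$$

*In particular, $\|u_c-u^*\|$ and $\|\lambda_c-\lambda^*\|_{H^{-1}}$ are $O(c^{-1/6}\log c)$. If $\gamma>0$, so is $\|p_c-p^*\|_{H_0(\operatorname{div})}$.*

The proof replaces a feasible field by an almost feasible field in $H_0^1$ with the same divergence. Fix $p\in S$, an integer $m\ge4$, and a number $\Lambda\ge1$. Put

$$g=\operatorname{div}p,\qquad \delta=1/m,\qquad\varepsilon=\delta^{-1}e^{-\Lambda/2},$$

and assume $\delta\Lambda^2\le1$. Until the proof of Theorem 3.1, constants depend only on a bound for $\|g\|$. We call a field *$a$-small* if it equals $w'+w''$ with $\|w'\|_\infty\le Ca$ and $\|w''\|\le C\varepsilon$.

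**Proposition 3.2.** *There are $q\in H_0^1(\Omega)^2$ and a field $\bar q$ with values in $Q$ such that $q-\bar q$ is $\delta\Lambda^2$-small and*

$$\operatorname{div}q=g,\qquad\|\nabla q\|\le C\Lambda/\delta,\qquad\|\bar q\|^2\le\|p\|^2+C\delta.$$

We first disregard the tangential boundary condition.

**Lemma 3.3.** *There is a symmetric $r\in H^1(\mathbb T)^2$ such that $\operatorname{div}r=g$, the field $d(r)$ is $\delta\Lambda$-small, $\|r\|^2\le\|p\|^2+C\delta$, and*

$$\|\partial_1r_1\|+\|\partial_2r_2\|+\delta\|\nabla r\|\le C. \tag{3.1}$$

*Proof.* For $z\in\mathbb R^2$ let $\sigma_1=z_1^2+\delta z_2^2$, $\sigma_2=z_2^2+\delta z_1^2$, and

$$\Phi(z)=\tfrac12|z|^2+\delta(\sigma_1^m+\sigma_2^m).$$

We claim that for every $z$ there is a positive diagonal matrix $D$, with ratio of entries at most $\delta^{-2}$, such that

$$C^{-1}D\le\Phi''(z)\le CD \tag{3.2}$$

with an absolute constant $C$. This property is preserved under sums, and $\Phi''(0)=I$. For $z\ne0$ the Hessian of $\sigma_2^m$ is the quadratic form

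$$2m\sigma_2^{m-1}\Big[\delta\xi_1^2+\xi_2^2+2(m-1)\frac{(\delta z_1\xi_1+z_2\xi_2)^2}{\sigma_2}\Big].$$

The bracket always lies between $\delta|\xi|^2$ and $2m|\xi|^2$. There are two cases.

- If $|z_1|\le2|z_2|$, then $z_2^2\le\sigma_2\le2z_2^2$ and $m(\delta\xi_1z_1/z_2)^2\le4\delta\xi_1^2$. The bracket is therefore comparable to $\delta\xi_1^2+m\xi_2^2$.
- If $|z_1|>2|z_2|$, then $\sigma_2\le\sigma_1/2$. The Hessian of $\sigma_2^m$ is then at most $m^22^{2-m}\le4$ times that of $\sigma_1^m$, and it can be disregarded.

The same holds with the indices exchanged, which proves (3.2).

The conjugate $\Phi^*$ is smooth, with $0<(\Phi^*)''\le I$. For $\eta>0$ let $U$ be the minimizer, of mean zero, of

$$\int_{\mathbb T}\Phi^*(\nabla U)+\frac\eta2|\nabla U|^2+gU.$$

By uniqueness $U$ is even in both variables, and difference quotients give $U\in H^2(\mathbb T)$. Put $z=(\Phi^*)'(\nabla U)$ and $r_\eta=z+\eta\nabla U$. Then $r_\eta$ is symmetric and $\operatorname{div}r_\eta=g$. Its Jacobian matrix is $X=R\,\nabla^2U$, where $R=\Phi''(z)^{-1}+\eta I$.

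By (3.2), $R$ is comparable to the diagonal matrix $D^{-1}+\eta I$, whose ratio of entries is again at most $\delta^{-2}$. Since $R$ and $\nabla^2U$ are symmetric,

$$\operatorname{tr}X^2=\operatorname{tr}(R^{-1}XRX^T)\ge\kappa\big(X_{11}^2+X_{22}^2+\delta^2X_{12}^2+\delta^2X_{21}^2\big). \tag{3.3}$$

On the torus $\int\operatorname{tr}X^2=\int(\operatorname{div}r_\eta)^2$. Hence $r_\eta$ satisfies (3.1).

Next, $\nabla U=\Phi'(z)$ and $(\nabla U,p-r_\eta)=0$. Convexity, together with $\sigma_i^m\le(1+\delta)^m\le e$ on $Q$, gives

$$\int_\Omega\Phi(z)+\eta\|\nabla U\|^2\le\int_\Omega\Phi(p)\le\tfrac12\|p\|^2+2e\delta.$$

In particular $r_\eta-z\to0$ in $L^2$ as $\eta\to0$. Along a subsequence both fields converge almost everywhere to a weak $H^1$-limit $r$ of $r_\eta$. By Fatou's lemma,

$$\|r\|^2\le\|p\|^2+C\delta,\qquad\int_\Omega|r|_{\ell^\infty}^{2m}\le C/\delta.$$

Since $\delta\Lambda\le1$ and $m\ge4$, we have $(1+\delta\Lambda)^{2m-2}\ge e^\Lambda$. The integral of $|r|^2$ over $\{|r|_{\ell^\infty}>1+\delta\Lambda\}$ is thus at most $C\delta^{-1}e^{-\Lambda}\le C\varepsilon^2$. Outside this set $|d(r)|_{\ell^\infty}\le\delta\Lambda$. ∎

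Let $b=\Pi r$. This field is symmetric and also satisfies (3.1). We remove its tangential trace by a boundary layer, for which the better bound on $\partial_ib_i$ is essential.

**Lemma 3.4.** *There is $\ell\in H^1(\Omega)^2$, with values in $Q$ and supported within distance $\delta$ of $\partial\Omega$, such that*

(i) *$b-\ell\in H_0^1(\Omega)^2$ and $\|\nabla\ell\|\le C\Lambda/\delta$;*

(ii) *$b-\ell$ has values in $Q$ outside a set of measure at most $Ce^{-\Lambda}$;*

(iii) *$\operatorname{div}\ell=\operatorname{div}E$ for some $\delta\Lambda$-small $E\in H_0(\operatorname{div})$.*

*Proof.* We construct the layer for the component $b_2$ at the side $x=0$. The four layers can be added, because those at opposite sides are disjoint and those at adjacent sides act on different components.

On the cylinder $Z=(0,2)\times(\mathbb R/2\mathbb Z)$ let $a(s,y)=b_2(\delta s,y)$. Then $|a|\le1$, $a$ is odd in $y$, and (3.1) gives $\int_Z|\nabla a|^2\le C/\delta$.

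Take a Whitney family of squares $R_j\subset\{0<s<1\}$ of bounded overlap, whose side lengths $s_j$ are comparable to their distances from $\{s=0\}$. Take smooth $\phi_j\ge0$ supported in $R_j$, with $|\nabla\phi_j|\le C/s_j$, $\sum\phi_j\le1$, and $\sum\phi_j=1$ for $s\le\frac12$. Let $a_j$ be the mean of $a$ on $R_j$, and let $a^\sharp=\sum\phi_ja_j$. For $s<\frac12$,

$$a^\sharp-a=\sum\phi_j(a_j-a),\qquad\nabla a^\sharp=\sum(a_j-a)\nabla\phi_j.$$

Poincaré's inequality on each $R_j$ shows that $\int_Z|\nabla a^\sharp|^2\le C/\delta$ and $(a-a^\sharp)/s\in L^2(Z)$. Hence $a$ and $a^\sharp$ have the same trace on $\{s=0\}$.

Call $j$ good if $\|\nabla a\|_{L^2(R_j)}\le\kappa_0/\Lambda$. By (F1), an absolute $\kappa_0$ can be chosen so that for good $j$

$$|R_j\cap\{|a-a_j|>1\}|\le Ce^{-\Lambda}|R_j|.$$

At most $C\Lambda^2/\delta$ indices are not good, and $\int_Z|\nabla\phi_j|^2\le C$. So $\psi=\sum_{j\text{ good}}\phi_ja_j$ has the same trace as $a$, and

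$$|\psi|\le1,\qquad|\nabla\psi|\le C/s,\qquad\int_Z|\nabla\psi|^2\le C\Lambda^2/\delta.$$

Furthermore,

$$a-\psi=\Big(1-\sum_{j\text{ good}}\phi_j\Big)a+\sum_{j\text{ good}}\phi_j(a-a_j)$$

is a convex combination. Thus $|a-\psi|\le1$ outside a set of measure $Ce^{-\Lambda}$. Since $a$ is odd in $y$, these properties remain true when $\psi$ is replaced by its odd part, and we make this replacement.

The layer is $(0,\ell_2)$ with $\ell_2(x,y)=\psi(x/\delta,y)$. It vanishes for $y=0,1$ and satisfies

$$\|\partial_1\ell_2\|\le C\Lambda/\delta,\qquad\|\partial_2\ell_2\|\le C\Lambda,\qquad|\partial_2\ell_2|\le C\delta/x.$$

This proves (i) and (ii). For (iii), set $F(y)=\int_0^1\ell_2(x,y)\,dx$ and

$$E(x,y)=\Big(\int_0^x\partial_2\ell_2(x',y)\,dx'-xF'(y),\ F(y)\Big).$$

Then $E\in H_0(\operatorname{div})$, $\operatorname{div}E=\partial_2\ell_2$, and $|E_2|\le\delta$. Splitting the integral at $x'=e^{-2\Lambda}$ gives

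$$|E_1|\le2\int_0^1|\partial_2\ell_2|\,dx'\le C\delta\Lambda+2e^{-\Lambda}\|\partial_2\ell_2(\cdot,y)\|_{L^2(0,1)}.$$

The last term has $L^2$-norm at most $C\Lambda e^{-\Lambda}\le C\varepsilon$. ∎

*Proof of Proposition 3.2.* The field $G=d(r)+E$ belongs to $H_0(\operatorname{div})$, is $\delta\Lambda$-small, and satisfies $\|\operatorname{div}G\|\le C\Lambda/\delta$. Define

$$q=b-\ell+T\operatorname{div}G,\qquad\bar q=\Pi(b-\ell).$$

Then $q\in H^1_0(\Omega)^2$, $\operatorname{div}q=\operatorname{div}r=g$, and $\|\nabla q\|\le C\Lambda/\delta$. Since $\bar q=b$ outside a set of measure $4\delta$, we have $\|\bar q\|^2\le\|r\|^2+C\delta$. By Lemma 3.4(ii), $\|b-\ell-\bar q\|\le C\varepsilon$.

The normal trace of $G$ vanishes, so extension by zero commutes with its divergence. We may therefore apply (F2) separately to the two parts of $G=G'+G''$. First, $\|T\operatorname{div}G''\|\le C\varepsilon$. Second, the mean and the $BMO$ seminorm of $w=T\operatorname{div}G'$ are at most $C\delta\Lambda$. By (F1), $\|(|w|-C\delta\Lambda^2)_+\|\le Ce^{-\Lambda}$ for a suitable $C$. Thus $T\operatorname{div}G$ is $\delta\Lambda^2$-small. ∎

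*Proof of Theorem 3.1.* Let $m=\lceil4\bar c^{1/3}\rceil$ and $\Lambda=2\log(\bar cc)$. Then $\varepsilon=m/(\bar cc)$, so $\varepsilon+c\varepsilon^2\le C\delta$. We claim that

$$J_{\bar c,c}(\hat p)\le J(p^*)+C\delta\Lambda^2. \tag{3.4}$$

If $\delta\Lambda^2>1$, this follows by comparison with the zero field. Otherwise apply Proposition 3.2 to $p^*$ and write $q=\bar q+w'+w''$ accordingly. Since $q$ and $p^*$ have the same divergence, $(I-P)q=(I-P)p^*$. Therefore

$$J(q)-J(p^*)=\frac\gamma2\big(\|q\|^2-\|p^*\|^2\big)\le C\delta\Lambda^2.$$

Let $\theta=(1+\|w'\|_\infty)^{-1}$. The field $\theta(\bar q+w')$ has values in $Q$, so $\|d(\theta q)\|\le C\varepsilon$. Also $1-\theta\le C\delta\Lambda^2$, and $q$ is bounded in $H_0(\operatorname{div})$. Hence

$$J_{\bar c,c}(\theta q)\le J(p^*)+C\Big(\delta\Lambda^2+\frac{\Lambda^2}{\bar c\delta^2}+c\varepsilon^2\Big),$$

which proves (3.4). Combining (3.4) with Proposition 2.2, we obtain

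$$\frac18N(\hat p-p^*)^2+\frac1{2\bar c}\|\nabla\hat p\|^2\le C\big(c^{-1/3}+\bar c^{-1/3}\Lambda^2\big).$$

Finally, the optimality condition for (1.3) reads $\hat\lambda=\bar c^{-1}\Delta\hat p-J'(\hat p)$. Thus $\|\hat\lambda-\lambda^*\|_{H^{-1}}\le CN(\hat p-p^*)+\bar c^{-1}\|\nabla\hat p\|$, and the theorem follows. ∎

## 4. Lower bounds.

In this section $K=I$ and $\alpha=0$. The first example isolates the penalty, since the smoothing may be arbitrarily weak.

**Theorem 4.1.** *Let $\Omega=(0,1)^2$, and let $\omega(c)>0$ tend to zero as $c\to\infty$. There are $f\in L^2(\Omega)$ and $c_j\to\infty$ with the following property. For each $\gamma\ge0$ and all sufficiently large $j$,*

$$\|\hat u-u^*\|\ge\omega(c_j)\,c_j^{-1/6}\qquad\text{whenever }\bar c\ge c=c_j.$$

*Proof. Step 1: the datum.* For $j\ge1$ choose $\delta_j\le2^{-j-5}$ so small that $c_j=\delta_j^{-3}$ satisfies

$$\omega(c_j)+jc_j^{-1/12}\le4^{-j}/12. \tag{4.1}$$

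Let $t_j=2^j\delta_j^2\le\delta_j$ and $y_j=\frac14+2^{-j-1}$. The intervals $I_j=[y_j-3\delta_j,y_j+3\delta_j]$ are disjoint and lie in $(\frac14,\frac34)$. Define

$$n_j(s)=\delta_j\min\{|s|/t_j,\ 1,\ (2-|s|/\delta_j)_+\},$$

$$\pi(y)=\min\{4y,1,4-4y\}-\sum_jn_j(y-y_j),\qquad U=\sum_j2^{-j}\mathbf 1_{(y_j,1)}.$$

Since $\int|n_j'|^2=2^{1-j}+2\delta_j$, we have $\pi\in H_0^1(0,1)$. Also $0\le\pi\le1$ and $\pi(y_j)=1$.

Let $f(x,y)=U(y)-\pi'(y)$ and $p^*=(0,\pi(y))$, so that $Pp^*=0$ and $u^*=U$. For $p\in S$ the flux through a horizontal line is at most one. Hence $(U,\operatorname{div}p)\ge-\sum2^{-j}$, with equality for $p^*$. By (1.5), $p^*$ solves (1.2) for every $\gamma\ge0$.

*Step 2: reduction to one dimension.* Let $\pi_c$ minimize $\frac12\|\zeta'+f\|^2+\frac c2\|d(\zeta)\|^2$ over $\zeta\in H_0^1(0,1)$, where $d$ refers to the interval $[-1,1]$. Then $\|\pi_c\|_{H^1}\le C$, and $U_c=\pi_c'+f$ satisfies

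$$U_c'=c\,d(\pi_c). \tag{4.2}$$

Therefore $\tilde p=(0,\pi_c)$ minimizes $J+\frac c2\|d(\cdot)\|^2$ on $H_0(\operatorname{div})$. At any $p$, this functional exceeds its minimum by at least $\frac12N(p-\tilde p)^2$.

Multiplying $\tilde p$ by $\min\{1,x/\tau,(1-x)/\tau\}$ increases the functional by at most $C\tau$. It produces a field in $H_0^1$ with Dirichlet integral at most $C/\tau$. Comparing $\hat p$ with this field for $\tau=\bar c^{-1/2}$ gives

$$\|\hat u-U_c\|\le C\bar c^{-1/4}. \tag{4.3}$$

*Step 3: the error near $y_j$.* Let $c=c_j$, $\delta=\delta_j$, $t=t_j$, and $e=U_c-U$. Suppose that

$$\|e\|\le4^{-j}\sqrt\delta/12. \tag{4.4}$$

The function $\Delta=\pi_c-\pi$ satisfies $\Delta'=e$. Let $\Delta_0$ be its minimum on $[y_j+2\delta,y_j+3\delta]$, where $\pi=1$ and $U$ is constant. If $\Delta_0>0$, then (4.2) gives $e'\ge c\Delta_0$ on this interval, and so $\|e\|^2\ge c^2\Delta_0^2\delta^3/12$. In either case $\Delta_0\le\sqrt{12}\,\delta^{3/2}\|e\|$. It follows that

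$$\Delta\le\Delta_0+\sqrt{6\delta}\,\|e\|\le3\sqrt\delta\,\|e\|\le4^{-j-1}\delta\quad\text{on }I_j.$$

For $t\le|y-y_j|\le\delta$ we have $\pi=1-\delta$, so $\pi_c\le1$ and $U_c'\le0$. For $|y-y_j|\le t$ we have $U_c'\le4^{-j-1}c\delta$. Thus, for $0<s<\delta$,

$$U_c(y_j+s)-U_c(y_j-s)\le2t\cdot4^{-j-1}c\delta=2^{-j-1}.$$

The corresponding increment of $U$ is $2^{-j}$. Hence $\|e\|^2\ge4^{-j}\delta/8$, contradicting (4.4).

We conclude that $\|U_{c_j}-U\|>4^{-j}c_j^{-1/6}/12$. By (4.1), the assertion holds as soon as $j$ exceeds the constant in (4.3). ∎

The second example isolates the smoothing. We allow $c=\infty$, meaning that the constraints are imposed exactly in (1.3).

The exact solution in this example is a staircase, and on its flat parts $p_1^*$ oscillates rapidly. The smoothing transfers this oscillation to $p_2$, which must leave its upper bound to make room for it. This retreat changes the divergence and causes the error.

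**Theorem 4.2.** *Let $\Omega$ be as in section 1, and let $\gamma=0$. There are $M_0,\kappa,c_0>0$, depending only on $\Omega$, with the following property. For each $\bar c\ge c_0$ there is $f\in C_0^\infty(\Omega)$ with $\|f\|_\infty\le M_0$ such that*

$$\|\hat u-u^*\|\ge\kappa\,\bar c^{-1/6}\qquad\text{for all }c\in[\bar c,\infty].$$

*Proof. Step 1: the datum.* After a translation, $[-4a,4a]^2\subset\Omega$ for some $a>0$. Fix the following functions.

- $A\in C_0^\infty(-3a,3a)$ equals $1$ on $[-a,a]$ and is monotone on each half-line.
- $\sigma\in C_0^\infty(-4a,4a)$ satisfies $|\sigma|\le1$. It equals $1$ on $[-3a,-a]$, $0$ on $[-\frac a2,\frac a2]$, and $-1$ on $[a,3a]$.
- $\zeta\in C_0^\infty(-4a,4a)$ satisfies $0\le\zeta\le1$ and equals $1$ on $[-3a,3a]$.
- $\chi,\chi_1\in C_0^\infty(-\frac a2,\frac a2)$ satisfy $\chi\not\equiv0$, $|\chi|\le\frac12$, and $|\chi'|\le\chi_1\le1$.
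- $\vartheta$ is smooth and $1$-periodic, with $0\le\vartheta\le1$. It vanishes on $[-\frac14,\frac14]$ and equals $1$ on $[\frac38,\frac58]$.

Let $p^0=(\sigma(x)\zeta(y),\zeta(x)\sigma(y))$, $I_0=(-2a,-a)$, and $W=(-\frac a2,\frac a2)\times I_0$. On $W$ we have $p^0=(0,1)$.

Let $L\ge1$ be a number to be fixed below. Constants will not depend on $L$, and $\bar c$ is taken large in terms of $L$. Put $h=\bar c^{-1/3}$, and choose $w\in[L\sqrt h,2L\sqrt h]$ with $a/w\in\mathbb N$. Define the smooth functions

$$\vartheta_w(y)=\vartheta(y/w)\mathbf 1_{I_0}(y),\qquad s(y)=h\,\vartheta_w(y)\sin(y/h).$$

They satisfy $|s|\le h\vartheta_w$, $|s'|\le2$, $|s''|\le C/h$, and $\int|s'|^2\ge\kappa$.

Let $Y_0$ vanish for $y\le-2a$, rise linearly from $0$ to $1$ on $I_0$, and equal $A$ for $y\ge-a$. Let $Y_1$ be a smooth staircase that agrees with $Y_0$ outside $I_0$ and at the multiples of $w$. In each period in $I_0$ it is nondecreasing on the first quarter and constant afterwards. We can arrange that

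$$|Y_1'|\le C,\qquad|Y_1-Y_0|\le Cw,\qquad Y_1'\vartheta_w=0.$$

Finally, set

$$u_i=A(x)Y_i(y),\qquad p^*=p^0+(\chi(x)s'(y),0),\qquad f=u_1-\operatorname{div}p^*.$$

Then $\|f\|_\infty\le M_0$, $p^*\in S$, and $\nabla u_i\cdot p^*=|\nabla u_i|_{\ell^1}$ for $i=0,1$. By (1.5), $p^*$ solves (1.2), and $u^*=u_1$.

*Step 2: a priori bounds.* The field

$$q=p^0+\big(0,\ \chi'(x)s(y)-h\chi_1(x)\vartheta_w(y)\big)$$

is feasible and compactly supported. It satisfies

$$\|\nabla q\|\le C,\qquad\nabla u_1\cdot(q-p^*)=0,\qquad\operatorname{div}(q-p^*)=-h\chi_1\vartheta_w'.$$

By (1.4), $J_{\bar c,c}(q)-J(p^*)\le C(h^2/w^2+h^3)\le Ch/L^2$. With $e=\hat u-u^*=\operatorname{div}(\hat p-p^*)$ and $d=d(\hat p)$, this yields

$$\frac12\|e\|^2+\frac{h^3}2\|\nabla\hat p\|^2+\frac c2\|d\|^2+(u_1,e)\le\frac{Ch}{L^2}. \tag{4.5}$$

For $c=\infty$ the terms containing $d$ are absent.

Let $\tau=1-(\Pi\hat p)_2\ge0$. The function $\nabla u_i\cdot(p^*-\Pi\hat p)$ is nonnegative, and on $W$ it equals $Y_i'\tau$. Hence

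$$(u_i,e)=(\nabla u_i,p^*-\hat p)\ge\int_WY_i'\tau-C\|d\|. \tag{4.6}$$

In particular $(u_1,e)\ge-\frac c4\|d\|^2-Ch^3$. From (4.5) we now obtain

$$\|e\|\le C\sqrt h,\qquad\|\nabla\hat p\|\le\frac C{hL},\qquad\|d\|\le Ch^2,\qquad(u_1,e)\le\frac{Ch}{L^2}. \tag{4.7}$$

*Step 3: $\hat p_2$ leaves its bound.* Test the identity $\chi's'=\operatorname{div}(\hat p-p^0)-e$ with $\varphi=h\chi's'$, which is supported in $W$. Since $\partial_1\varphi=\partial_2(h\chi''s)$,

$$h\|\chi's'\|^2=h(\chi''s,\partial_2\hat p_1)+(\partial_2\varphi,\tau-d_2)-(\varphi,e).$$

We have $|s|\le h$ and $|\partial_2\varphi|\le C$, so (4.7) gives

$$\kappa h\le\frac{Ch}L+C\int_W\tau+Ch^{3/2}.$$

For large $L$ and small $h$ it follows that $\int_W\tau\ge\kappa h$.

*Step 4: comparison of the ramp with the staircase.* On $W$ we have $Y_0'=1/a$. By (4.6), (4.7), and Step 3,

$$\kappa h-Ch^2\le(u_0,e)=(u_1,e)+(u_0-u_1,e)\le\frac{Ch}{L^2}+CL\sqrt h\,\|e\|.$$

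Fix $L$ large, and then $c_0$. We obtain $\|e\|\ge\kappa\sqrt h/L$, which is the assertion. ∎

*Remark.* The constant in Theorem 3.1 cannot be bounded in terms of $\|f\|$. On the square, translated as above and with $\gamma=0$, let $u=A(x)A(y)$ and $f=u-\operatorname{div}p^0$. The data $f_t=t^{-1}f(\cdot/t)$ have the exact solutions $t^{-1}u(\cdot/t)$, and both have $L^2$-norms independent of $t\le1$. As $t\to0$, the fields $-T(f_t-\int_\Omega f_t)$ stay bounded in $H_0^1$ and tend to zero in $L^2$. Using them in (1.3) shows that $\limsup_{t\to0}\|u_c\|^2\le C/c$. So the convergence is not uniform on bounded subsets of $L^2$.

## 5. Bounded images.

In this section $K=I$ and $\alpha=\gamma=0$. For bounded data the logarithm disappears, the estimate is uniform, and the domain need not be a square.

**Theorem 5.1.** *Let $\Omega$ be as in section 1, and let $\|f\|_\infty\le M$. Then*

$$\|\hat u-u^*\|\le C\big(\bar c^{-1/6}+c^{-1/4}\big)$$

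*for all $\bar c,c\ge2$, where $C$ depends only on $\Omega$ and $M$.*

*Proof.* We use the commuting mollifiers of [7]. Since $\Omega$ is Lipschitz, there are $V\in C_0^\infty(\mathbb R^2)^2$ and $t_0>0$ such that $\xi+t(V(\xi)+z)\in\Omega$ for all $\xi\in\overline\Omega$, $|z|\le1$, and $0<t\le t_0$. We take $t_0$ so small that $\Psi=\mathrm{id}+tV$ is a diffeomorphism. Define

$$R_tu(\xi)=\int u(\Psi(\xi)+tz)\rho(z)\,dz,\qquad\tilde R_tp=R_t^*(\Psi'p).$$

The adjoint $R_t^*v$ is the mollification at scale $t$ of $(v/\det\Psi')\circ\Psi^{-1}$, extended by zero. Thus $\tilde R_tp\in C_0^\infty(\Omega)^2$. By the chain rule, $\operatorname{div}\tilde R_tp=R_t^*\operatorname{div}p$ for $p\in H_0(\operatorname{div})$. If $p$ has values in $Q$, then $\tilde R_tp$ has values in $(1+Ct)Q$ and $|\nabla\tilde R_tp|\le C/t$. Duality, and integration along the segments $\xi+s(V(\xi)+z)$, give respectively

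$$\int_\Omega|DR_tu|\le(1+Ct)\int_\Omega|Du|,\qquad\|u-R_tu\|_{L^1}\le Ct\int_\Omega|Du|. \tag{5.1}$$

*The penalty.* Truncation in (1.1) gives $\|u^*\|_\infty\le M$, and comparison with zero gives $\int_\Omega|Du^*|\le C$. Hence $g=\operatorname{div}p^*$ is bounded by $2M$. By (5.1), $u_t=R_tu^*$ satisfies $\|u^*-u_t\|^2\le Ct$ and $\|\nabla u_t\|^2\le C/t$. By (1.5), $-(u^*,g)\ge\int_\Omega|Du^*|$. For $p\in H_0(\operatorname{div})$ and $e=\operatorname{div}p-g$ we deduce

$$\begin{aligned}(u^*,e)&=(u^*-u_t,e+g)-(\nabla u_t,\Pi p+d(p))-(u^*,g)\\&\ge-Ct^{1/2}\|e\|-Ct-Ct^{-1/2}\|d(p)\|.\end{aligned}$$

With $t=t_0c^{-1/2}$, (1.4) and Young's inequality yield

$$J(p)+\frac c2\|d(p)\|^2\ge J(p^*)+\frac14\|e\|^2-Cc^{-1/2}. \tag{5.2}$$

*The smoothing.* The function $g_t=g-R_t^*g$ is bounded by $C$. By (5.1), $|(g_t,u)|\le Ct\|\nabla u\|_{L^1}$ for $u\in W^{1,1}(\Omega)$. The Hahn–Banach theorem therefore provides $E\in H_0(\operatorname{div})$ with $\operatorname{div}E=g_t$ and $\|E\|_\infty\le Ct$.

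Take a partition of unity $\{\phi_i\}$ on $\overline\Omega$, subordinate to discs of radius $t$ with bounded overlap, with $|\nabla\phi_i|\le C/t$. If $t_0$ is small, each set $\Omega\cap\operatorname{supp}\phi_i$ lies in a domain $O_i\subset\Omega$ of diameter at most $Ct$ that is star-shaped with respect to a disc of radius $\kappa t$. The function $\operatorname{div}(\phi_iE)$ has mean zero and is bounded by $C$. By (F2) with $s=4$ and Morrey's inequality, it equals $\operatorname{div}z_i$ for some $z_i\in W_0^{1,4}(O_i)^2$ with $\|z_i\|_\infty+\|\nabla z_i\|\le Ct$. The sum $z=\sum z_i\in H_0^1(\Omega)^2$ satisfies

$$\operatorname{div}z=g_t,\qquad\|z\|_\infty\le Ct,\qquad\|\nabla z\|\le C. \tag{5.3}$$

Now $q=\tilde R_tp^*+z$ has divergence $g$, takes values in $(1+C_1t)Q$ for some $C_1$, and satisfies $\|\nabla q\|\le C/t$. Comparison with the feasible field $q/(1+C_1t)$ gives

$$J_{\bar c,c}(\hat p)\le J(p^*)+C\big(t+\bar c^{-1}t^{-2}\big).$$

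Choose $t=t_0\bar c^{-1/3}$ and apply (5.2) to $\hat p$. ∎

Theorems 4.2 and 5.1 together give the exact order.

**Corollary 5.2.** *Let $\Omega$ be as in section 1, let $K=I$ and $\alpha=\gamma=0$, and let $M\ge M_0$. Then for all $c\ge c_0$*

$$\kappa\,c^{-1/6}\le\sup_{\|f\|_\infty\le M}\|u_c-u^*\|\le C\,c^{-1/6}.$$

This exponent depends on the shape of the constraint set. Replace $Q$ by the closed unit disc in the definitions of $S$, $\Pi$, and $d$. This corresponds to the Euclidean total variation in (1.1).

**Proposition 5.3.** *Let $\Omega=(0,1)^2$, $K=I$, $\alpha=\gamma=0$, and $\|f\|_\infty\le M$. With the disc as constraint set, $\|u_c-u^*\|\le Cc^{-1/4}\sqrt{\log c}$ for all $c\ge2$, where $C$ depends only on $M$.*

*Proof.* We may assume that $c$ is large. The proofs of (5.2) and (5.3) apply without change. Let $m=\lceil4\sqrt c\,\rceil$ and $\Lambda=4\log c$, so that $\varepsilon\le Cc^{-3/2}$.

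Repeat the proof of Lemma 3.3 for $p^*$ with $\Phi(z)=\frac12|z|^2+\delta|z|^{2m}$. The eigenvalues of $R$ now have ratio at most $2m$, so (3.3) becomes $\operatorname{tr}X^2\ge|X|^2/(2m)$. We obtain a symmetric $r$ with $\operatorname{div}r=g$ and $\|\nabla r\|^2\le C/\delta$, for which $d(r)$ is $\delta\Lambda$-small.

Let $q=\tilde R_\delta r+z$, with $z$ from (5.3) for $t=\delta$. Then $q\in H_0^1(\Omega)^2$ and $\operatorname{div}q=g$. Moreover, $q$ differs from a field with values in the disc by a $\delta\Lambda$-small field.

At distance at least $C\delta$ from $\partial\Omega$, the derivative of $\tilde R_\delta r$ can be moved onto $r$. This region contributes at most $C/\delta$ to $\|\nabla q\|^2$. On the remaining strip we differentiate the mollifier, which contributes at most $C\delta^{-2}(\delta+\varepsilon^2)\le C/\delta$. Rescaling $q$ as in the proof of Theorem 3.1 gives

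$$J_{c,c}(p_c)-J(p^*)\le C\Big(\delta\Lambda+\frac1{c\delta}+c\varepsilon^2\Big)\le Cc^{-1/2}\log c.$$

The assertion follows from (5.2). ∎

## 6. Conclusions.

On a square, the convergence theorem of [10] holds with the rate $c^{-1/6}\log c$ under no further assumption on the data, and the exponent $1/6$ is optimal. For $\gamma=0$ the penalty and the smoothing can each produce an error with this exponent, so increasing only one of the two parameters does not improve the worst case. For denoising of bounded images the smoothing dominates, and the penalty weight $c=\bar c^{2/3}$ already gives the order $\bar c^{-1/6}$.

Two questions remain open. We do not know whether the logarithm in Theorem 3.1 is necessary, nor whether that theorem extends to general Lipschitz domains.
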